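# When Are Linear Features Optimal in the Scalable Gaussian Information Bottleneck?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For jointly Gaussian data, the information bottleneck is solved by a noisy linear projection. We ask whether this remains true in the scalable information bottleneck, where $T$ nested features serve decoders with degraded side information. In general it does not. For scalar models and non-degenerate vector models, linear features are optimal if and only if two sequences of conditional covariance matrices interlace. This condition fails when the side information improves and its noise is independent of the sensor noise. Linear features can require $T$ times the optimal complexity, and this factor is sharp. We then construct nonlinear features by hiding a linear feature among random decoys. They attain an explicit outer bound within $O(\sqrt m)$ nats in dimension $m$, uniformly over all covariances. The order $\sqrt m$ cannot be improved, whereas linear features and coordinatewise features can lose order $m$.

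## I. Introduction

The information bottleneck (IB) [1] asks for a feature $U$ of an observation $Y$ that predicts a target $X$ well and is cheap to describe. When $(X,Y)$ is Gaussian, a linear map followed by Gaussian noise is optimal [2]. The same is true with decoder side information [3] and with several conditionally independent sensors [4]. Mahvari, Kobayashi and Zaidi introduced a *scalable* IB with $T$ nested features [5]. In [6] they studied it for vector Gaussian sources with degraded side information, again using linear features.

We ask whether linear features suffice in that model. The reason for doubt is that an early feature must be described to a poorly informed decoder. Any part of it that later side information reveals is wasted for the later decoders. This waste is charged in the region of Tian and Diggavi [7], but it is absent from the expression evaluated in [6]. Once it is charged, a good early feature must be informative about $X$ and hard to guess from the next side information. Nonlinear features do this better.

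We determine when linear features are optimal (Theorem 1) and the largest factor they can lose (Theorem 2). We then give the region of every vector Gaussian model up to an additive term of order $\sqrt m$ (Theorem 3), and show that this term is necessary (Theorem 4).

The closest earlier result is that of Xu, Guang, Lu and Chen [8]. They show that linear features are optimal for vector Gaussian successive refinement with degraded side information under covariance distortion constraints. Under logarithmic loss the answer is therefore different. Our converse adapts the monotone path method of [8], [9], and its single-stage case is essentially the extremal result of Watanabe and Oohama [10]. Non-Gaussian perturbations are known to help in some Gaussian channel problems [11], and non-Gaussian noise is known to help in privacy filtering [12]. Our decoys are a single-sample form of random binning in which the quantization need not be decoded, as in [13].

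## II. Problem Formulation

Let $X$ be the source, $Y$ the observation and $Y_t$ the side information of stage $t\in[T]$, with the Markov chain $(X,Y)-Y_T-\dots-Y_1$. Logarithms are natural.

**Definition 1.** A *feature chain* is a sequence $U=(U_1,\dots,U_T)$ with $U_1-\dots-U_T-Y-(X,Y_1,\dots,Y_T)$ and $I(Y;U_T)<\infty$. With $U_0$ constant, put
$$\delta_t(U)=I(X;U_t|Y_t),\qquad C_t(U)=\sum_{l=1}^t I(Y;U_l|U_{l-1},Y_l).$$

For relevances $\Delta\in\mathbb R^T$ and complexities $R\in\mathbb R_+^T$, we write throughout
$$d_t=\Delta_t-I(X;Y_t),\qquad S_t=R_1+\dots+R_t .$$

**Definition 2.** The *relevance-complexity region* $\mathcal R$ is the closure of the set of $(\Delta,R)$ such that some feature chain satisfies $d_t\le\delta_t(U)$ and $S_t\ge C_t(U)$ for all $t$.

This is the region of [7, Theorem 1], written for a remote source and for logarithmic loss scored sample by sample, as in [5]. As is usual for the Gaussian IB, we take this single-letter problem as the definition. It is convex, by time sharing. Scoring $n$ samples jointly, which [6, Definition 2] permits, leads to the same problem for the stacked vectors.

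**Remark 1.** The chain rule gives
$$C_t(U)=I(Y;U_t|Y_t)+\sum_{l<t}I(U_l;Y_{l+1}|Y_l).\tag{1}$$
The sum is the waste described above. The constraint [6, (4a)] keeps only the first term, so it defines an outer bound on $\mathcal R$. Remark 3 shows that this bound can be strict.

## III. Linear Features in the Scalable Vector Gaussian IB

### A. System Model and Main Results

Let $(X,Y,Y_1,\dots,Y_T)$ be jointly circularly symmetric complex Gaussian, with $Y\in\mathbb C^m$. Define
$$A_t=\operatorname{cov}(Y|Y_t),\qquad B_t=\operatorname{cov}(Y|X,Y_t),$$
and assume $B_T\succ0$. Both sequences are nonincreasing, and $B_t\preceq A_t$. This covers the additive model $Y=X+W_0$, $Y_t=X+W_t$ of [6], including correlated noises. There we write $\Sigma_x,\Sigma_0,\Sigma_t$ for the covariances of $X,W_0,W_t$.

A *linear chain* is given by matrices $0=\Gamma_0\preceq\Gamma_1\preceq\dots\preceq\Gamma_T$ through
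$$V_t=\big((\Gamma_l-\Gamma_{l-1})^{1/2}Y+N_l\big)_{l\le t},$$
with independent $N_l\sim\mathcal{CN}(0,I)$. Every chain that is jointly circularly symmetric Gaussian with $Y$ is equivalent to one of these. Let $\mathcal R_{\rm lin}\subseteq\mathcal R$ be the closed convex hull of the tuples that linear chains achieve.

**Theorem 1.**

(a) If for each $t<T$ either $A_{t+1}\preceq B_t$ or $A_{t+1}=A_t$, then $\mathcal R_{\rm lin}=\mathcal R$.

(b) If $A_t\succ A_{t+1}\succ B_{t+1}$ and $A_{t+1}\not\preceq B_t$ for some $t<T$, then $\mathcal R_{\rm lin}\ne\mathcal R$.

In particular, suppose that $A_1\succ\dots\succ A_T$ and $A_t\succ B_t$ for all $t$. Then linear features are optimal if and only if
$$A_1\succeq B_1\succeq A_2\succeq B_2\succeq\dots\succeq A_T\succeq B_T .$$

*Proof.* See Appendix B. ∎

**Remark 2.** Interlacing means that the next side information says at least as much about $Y$ as the target and the current side information together. Part (a) contains the single-stage cases [2], [3] and the Gaussian case of [5]. For $m=1$, every model falls under (a) or (b). For $m>1$, some degenerate models fall under neither.

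In the additive model with $W_0$ independent of the $W_t$ and nonsingular covariances, we have $B_t=\Sigma_0$ and $A_t=\Sigma_0+(\Sigma_x^{-1}+\Sigma_t^{-1})^{-1}$. Linear features are then suboptimal as soon as $\Sigma_t\succ\Sigma_{t+1}$ for one $t$.

**Theorem 2.** If $(\Delta,R)\in\mathcal R$, then $(\Delta,TR)\in\mathcal R_{\rm lin}$. No smaller constant can replace $T$, even for scalar additive models with $W_0$ independent of the $W_t$.

*Proof.* See Appendix C. ∎

We next describe what nonlinear features achieve. For a linear chain $V$ and numbers $\kappa_1,\dots,\kappa_T\ge0$, set $\kappa_0=0$ and
$$i_t(Z)=\max_{0\le s\le t}\,[\,I(V_s;Z)-\kappa_s\,].$$
For $Z=Y$, $Y_t$ or $(X,Y_t)$, this is explicit:
$$I(V_s;Z)=\log|I+\Gamma_s\operatorname{cov}(Y)|-\log|I+\Gamma_s\operatorname{cov}(Y|Z)| .$$
Let $\mathcal O$ be the closure of the set of $(\Delta,R)$ such that, for some $V$ and $\kappa$,
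$$d_t\le i_t(X,Y_t)-i_t(Y_t),\qquad S_t\ge i_t(Y),\qquad t\in[T].\tag{2}$$
We say that a tuple is *achieved within $\eta$* if it lies in $\mathcal R$ after each $\Delta_t$ is lowered by $\eta$ and $R_1$ is raised by $\eta$.

**Theorem 3.** For every Gaussian model, $\mathcal R\subseteq\mathcal O$. Moreover, every tuple of $\mathcal O$ is achieved within
$$\gamma=\sqrt{2m\log(T+1)}+\log(2T+2).$$

*Proof.* See Section IV for achievability and Appendix D for the converse. ∎

The gap $\gamma$ is a total over all $m$ coordinates, and it does not depend on the covariances.

### B. Numerical Examples

Consider the *isotropic model* $B_t=I$, $A_t=\alpha_tI$, with $\alpha_1>\dots>\alpha_T>1$. It arises from the additive model of Remark 2 with $\Sigma_0=I$, $\Sigma_x=\alpha_1I$ and suitable $\Sigma_t$. Let
$$r(\delta)=\delta+\log\frac{\alpha_T-1}{\alpha_T-e^{\delta}},\qquad \delta<\log\alpha_T .$$
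This convex increasing function is the complexity per coordinate that the last decoder would need alone. Appendix C shows that every tuple of $\mathcal R_{\rm lin}$ satisfies
$$S_T\ge m\,r(d_T/m)+\sum_{t<T}\Big(1-\frac{\log\alpha_{t+1}}{\log\alpha_t}\Big)d_t .\tag{3}$$
On the other hand, fix $\omega>0$ and take $\Gamma_t=\omega I$ and $\kappa_t=I(V_T;Y_T)$ for all $t$ in (2). Then $\mathcal O$ contains the tuple
$$d_t=d^*:=m\log\frac{1+\omega\alpha_T}{1+\omega},\qquad S_t=S^*:=m\log(1+\omega\alpha_T),\qquad t\in[T].\tag{4}$$
Here $S^*=m\,r(d^*/m)$. Up to $\gamma$, the earlier decoders are thus served at no extra cost. The table compares total complexities for $T=2$, in nats per coordinate.

| $(\alpha_1,\alpha_2,\omega)$ | $d^*/m$ | Optimum as $m\to\infty$ | Linear features, at least |
|---|---|---|---|
| $(2,\ 1.5,\ 2)$ | 0.288 | 1.386 | 1.505 |
| $(100,\ 2,\ 1)$ | 0.405 | 1.099 | 1.443 |
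| $(1000,\ 10,\ 1)$ | 1.705 | 2.398 | 3.534 |

**Theorem 4.** Fix $T=2$, $\alpha_1>\alpha_2>1$ and $\omega>0$. There is $c>0$ such that, for all large $m$, the tuple (4) is not achieved within $c\sqrt m$.

*Proof.* See Appendix E. ∎

**Remark 3.** For $m=1$ the tuple (4) lies outside $\mathcal R$, since otherwise $m$ parallel copies would contradict Theorem 4. This has two consequences.

First, the bound of Remark 1 is strict. Indeed, it contains (4): take $\Gamma_2=\omega$ and the value $\Gamma_1<\omega$ that gives $\delta_1=d^*$.

Second, the scalar region is closed and convex. Features that encode each coordinate separately, linearly or not, therefore miss (4) by order $m$. Near-optimal features must mix the coordinates, although the coordinates are independent.

## IV. Scalable IB with Decoy Features

The encoder stores the linear feature in one slot of a table and fills the other slots with decoys. It does not reveal which slot is the true one. An observer who cannot identify that slot learns almost nothing. An observer who can identify it loses only the logarithm of the table size.

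**Algorithm 1 (decoy features).** The inputs are a linear chain $V$ and the integers $k_t=\lceil\kappa_t/\log2\rceil$. Table $t$ has one slot for each binary string of length $k_t$, and a hidden address $a_t$. Table $0$ has one empty slot. For $t=1,\dots,T$:

1. If $k_t\ge k_{t-1}$, append $k_t-k_{t-1}$ fresh fair bits to the address. Copy each slot to all extensions of its index.
2. If $k_t<k_{t-1}$, disclose the last $k_{t-1}-k_t$ bits of the address. Keep the slots whose index ends in these bits, and delete these bits from the indices and the address.
3. Extend the content of slot $a_t$ from $V_{t-1}$ to $V_t$. Extend every other slot independently, by applying the kernel $P_{V_t|V_{t-1}}$ to its content.
4. Output $U_t$, consisting of tables $1,\dots,t$ and all disclosed bits.

**Lemma 5.** For $Z=Y$, $Y_t$ or $(X,Y_t)$,
$$i_t(Z)-\log2\le I(U_t;Z)\le i_t(Z)+\gamma-\log 2 .$$

*Proof.* See Appendix F. ∎

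We have $\delta_t(U)=I(U_t;X,Y_t)-I(U_t;Y_t)$ and $C_t(U)\le I(U_t;Y)$. Lemma 5 therefore proves the achievability part of Theorem 3. The tables can be exponentially large in $m$, so the construction establishes the limit without being an efficient encoder.

## Appendix A: A Gaussian Comparison Lemma

Let $P=\operatorname{cov}(Y)^{-1}$. For $J\succeq0$, let $O_J=J^{1/2}Y+N$ with independent standard noise, and let $O_\infty=Y$. For a feature chain $U$, put $F_s(J)=I(U_s;O_J)$. For a linear feature with matrix $\Gamma$, this function is
$$G_\Gamma(J)=\log|I+\Gamma P^{-1}|-\log|I+\Gamma(P+J)^{-1}| ,$$
where any inverse involving $J=\infty$ is zero.

Define the nondecreasing sequences $J_t=A_t^{-1}-P$ and $K_t=B_t^{-1}-P$, and put $J_\infty=\infty$. The conditional mean of $Y$ is a sufficient statistic, so
$$I(U_s;Y_t)=F_s(J_t),\qquad I(U_s;X,Y_t)=F_s(K_t).$$
Let $E_s(J)$ be the minimum mean square error matrix of $Y$ given $(U_s,O_J)$. The information-estimation identity [14] states that $\nabla_J I(Y;O_J|U_s)=E_s(J)$ for $J\succ0$. Hence
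$$\nabla F_s(J)=(P+J)^{-1}-E_s(J).\tag{5}$$
Finally, put
$$c_{st}(U)=F_s(K_s)-F_s(J_t),\qquad e_s(U)=-c_{s\infty}(U),$$
and $c_{0t}=e_0=0$. Then $c_{tt}=\delta_t$ and $I(Y;U_s|Y_t)=c_{st}+e_s$.

**Lemma 6.** Let $(J_t)$ and $(K_t)$ be any nondecreasing positive semidefinite sequences. Suppose that $c_{st}(U)\ge x_s-y_t$ for $1\le s\le t\le T$, with real $x_s,y_t$. Then some linear chain $V$ satisfies the same inequalities, and $e_s(V)\le e_s(U)$ for all $s$.

*Proof.* We may assume $J_1,K_1\succ0$. Otherwise add $\epsilon I$ to all $J_t,K_t$. This changes each value of $F_s$ by at most $\log|I+\epsilon P^{-1}|$. The resulting matrices $\Gamma_s$ stay bounded because $e_T(V)$ does, and we take a limit point as $\epsilon\to0$.

*Step 1: choice of the linear chain.* Let $\ell_{st}=c_{st}-x_s+y_t$ for $s\le t\le T$, and $\ell_{s\infty}=e_s(U)-e_s$. All these functionals are nonnegative at $U$. Let $\Gamma^*$ maximize $\min\ell_{st}$ over linear chains, and call the maximum $\mu$. It exists because $\ell_{T\infty}\to-\infty$ as $\|\Gamma_T\|\to\infty$. We must show that $\mu\ge0$.

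In no feasible direction at $\Gamma^*$ do all the minimizing $\ell_{st}$ have positive derivative. The minimax theorem then gives probability weights $\beta$ such that $L_\beta=\sum\beta_{st}\ell_{st}$ has two properties: it equals $\mu$ at $\Gamma^*$, and its derivative there is nonpositive in every feasible direction.

*Step 2: ordering the weights.* For $s<s'\le t<t'\le T$ and every linear chain,
$$\ell_{st'}+\ell_{s't}-\ell_{st}-\ell_{s't'}=I(V_{s'};O_{J_{t'}}|V_s)-I(V_{s'};O_{J_t}|V_s)\ge0 .$$
Among the probability weights $\beta'$ with $L_{\beta'}\le L_\beta$ on all linear chains, choose one that maximizes $\sum_{t\le T}\beta'_{st}\,st$. It cannot charge both $(s,t')$ and $(s',t)$, since moving mass to $(s,t)$ and $(s',t')$ would increase this sum.

Also $\mu\le L_{\beta'}(\Gamma^*)\le L_\beta(\Gamma^*)=\mu$. So $L_{\beta'}$ inherits both properties, and we rename $\beta'$ as $\beta$. The charged pairs with $t\le T$ are now ordered in both coordinates at once. Add pairs of weight zero, allowing $t<s$, so that this order persists and every row $s$ contains a pair with $t\le T$.

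*Step 3: stationarity.* Put $Q_s=P+\Gamma_s^*$ and
$$\Lambda_{st}=(Q_s+K_s)^{-1}-(Q_s+J_t)^{-1},\qquad M_s=\sum_{l\ge s}\sum_t\beta_{lt}\Lambda_{lt},$$
where $t=\infty$ is included and $M_{T+1}=0$. The gradient of $L_\beta$ in the increment $\Gamma_s-\Gamma_{s-1}$ is $-M_s$. Therefore
$$M_s\succeq0,\qquad M_s(Q_s-Q_{s-1})=0.\tag{6}$$

*Step 4: a monotone matrix.* Let $\psi_s=G_{\Gamma_s^*}-F_s$. By (5),
$$D_s(J):=(Q_s+J)\nabla\psi_s(J)(Q_s+J)=(Q_s+J)E_s(J)(Q_s+J)-(Q_s+J),$$
and $D_0=0$. We claim that $D_s(J')\preceq D_s(J)$ when $J'\succeq J$.

The observation $O_{J'}$ is equivalent to $O_J$ together with $Z=(J'-J)Y+(J'-J)^{1/2}N'$, where $N'$ is independent standard noise. With $\hat Y=\mathbb E[Y|U_s,O_J]$, consider the estimator $(Q_s+J')^{-1}[(Q_s+J)\hat Y+Z]$. Its error matrix is at least $E_s(J')$, so
$$(Q_s+J')E_s(J')(Q_s+J')\preceq(Q_s+J)E_s(J)(Q_s+J)+J'-J .$$
This is the claim.

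*Step 5: the path.* For $\theta\in[0,1)$, define $J^\theta_{st}\succ0$ by
$$(Q_s+J_{st}^\theta)^{-1}=(Q_s+K_s)^{-1}-\theta\Lambda_{st}.$$
It moves from $K_s$ to $J_t$, and $J^\theta_{s\infty}\succeq J^\theta_{st}$. For $t\le T$, the variational formula for a harmonic mean gives
$$v^{\mathsf H}J^\theta_{st}v=\min_{(1-\theta)a+\theta b=v}\big\{(1-\theta)a^{\mathsf H}K_sa+\theta b^{\mathsf H}J_tb+\theta(1-\theta)(a-b)^{\mathsf H}Q_s(a-b)\big\}.$$
Hence $J^\theta_{st}$ is nondecreasing in $s$ and in $t$. The function $\Phi(\theta)=\sum\beta_{st}\psi_s(J_{st}^\theta)$ has derivative
$$\Phi'(\theta)=\sum\beta_{st}\operatorname{tr}\big(\Lambda_{st}D_s(J^\theta_{st})\big).$$

List the pairs of Step 2 and the pairs $(s,\infty)$ lexicographically as $(s_i,t_i)$. Put $\hat J_i=J^\theta_{s_it_i}$ if $t_i\le T$, and $\hat J_i=\hat J_{i-1}$ otherwise. This sequence is nondecreasing. Let
$$D^{(i)}=D_{s_i}(\hat J_i),\qquad D^{(0)}=0,\qquad M^{(i)}=\sum_{j\ge i}\beta_{s_jt_j}\Lambda_{s_jt_j}.$$
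Since $\Lambda_{s\infty}\succeq0$, Step 4 and summation by parts give
$$\Phi'(\theta)\le\sum_i\operatorname{tr}\big(M^{(i)}(D^{(i)}-D^{(i-1)})\big).$$
Each term is nonpositive:

- If $i$ is first in row $s$, then $M^{(i)}=M_s$. By (6), we may replace $Q_s$ by $Q_{s-1}$ in $\operatorname{tr}(M_sD^{(i)})$. Since $E_s\preceq E_{s-1}$, this trace is at most $\operatorname{tr}(M_sD_{s-1}(\hat J_i))\le\operatorname{tr}(M_sD^{(i-1)})$.
- Otherwise $D^{(i)}\preceq D^{(i-1)}$. Let $\lambda$ be the share of the weight of row $s=s_i$ that lies at positions $j\ge i$, with $\lambda=0$ if the row has no weight. Since $\Lambda_{st}$ is nondecreasing in $t$, we have $M^{(i)}\succeq\lambda M_s+(1-\lambda)M_{s+1}\succeq0$.

So $\Phi$ is nonincreasing. For $t=\infty$, the bound $F_s(J)\le F_s(\infty)$ gives $\liminf_{\theta\to1}\psi_s(J^\theta_{s\infty})\ge\psi_s(\infty)$. Letting $\theta\to1$,
$$L_\beta(U)-L_\beta(\Gamma^*)=\sum\beta_{st}[\psi_s(J_t)-\psi_s(K_s)]\le0 .$$
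Thus $\mu\ge L_\beta(U)\ge0$. ∎

We apply the lemma as follows. Given $U$, write $\delta_t=\delta_t(U)$ and $p_t=C_t(U)-e_t(U)$, with $p_0=0$. For $0\le s\le t$, degradedness gives
$$C_t(U)-C_s(U)\ge I(Y;U_t|U_s,Y_t)=\delta_t+e_t(U)-c_{st}(U)-e_s(U).$$
That is, $c_{st}(U)\ge p_s-p_t+\delta_t$. By Lemma 6, some linear chain $V$ satisfies
$$c_{st}(V)\ge p_s-p_t+\delta_t\quad(0\le s\le t),\qquad e_t(V)\le e_t(U).\tag{7}$$
The case $s=0$ does not involve $V$.

## Appendix B: Proof of Theorem 1

*Part (a).* Given $U$, take $V$ from (7). We build a linear chain $V'$ with $\Gamma'_t\preceq\Gamma_t$. If the choice $\Gamma'_t=\Gamma'_{t-1}$ gives $\delta_t(V')\ge\delta_t$, we make it. Otherwise we call $t$ *active*, and choose $\Gamma_t'$ on the segment from $\Gamma'_{t-1}$ to $\Gamma_t$ so that $\delta_t(V')=\delta_t$. This is possible because $\delta_t(V)\ge\delta_t$.

Let $t$ be active, and let $s$ be the previous active stage, or $0$ if there is none. We claim that $c_{st}(V')\ge p_s-p_t+\delta_t$. For $s=0$ this is (7). For $s\ge1$, the hypothesis leaves two cases:

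- If $J_t\succeq K_s$, then $G_\Gamma(J_t)-G_\Gamma(K_s)$ is a conditional mutual information, which is nondecreasing in $\Gamma$ by data processing. Hence $c_{st}(V')\ge c_{st}(V)$.
- If $J_t=J_s$, then $c_{st}(V')=\delta_s=c_{st}(U)$.

The claim follows, and it gives
$$C_t(V')-C_s(V')=\delta_t+e_t(V')-c_{st}(V')-e_s(V')\le p_t-p_s+e_t(V')-e_s(V').$$
Summing over active stages, $C_t(V')\le p_t+e_t(V')\le C_t(U)$. Inactive stages add no complexity. Thus $V'$ achieves everything that $U$ does.

*Part (b).* We first find an inequality that holds on $\mathcal R_{\rm lin}$. Put $D=K_t-J_t\succeq0$. The map $\theta\mapsto G_\Gamma(J_t+\theta D)$ is concave, because its second derivative at $J=J_t+\theta D$ is
$$\operatorname{tr}\big[(D(P+\Gamma+J)^{-1})^2\big]-\operatorname{tr}\big[(D(P+J)^{-1})^2\big]\le0 .$$
Since $J_{t+1}\succ J_t$, there is $\nu\in(0,1]$ with $J_{t+1}\succeq J_t+\nu D$. Every linear chain therefore has $I(V_t;Y_{t+1}|Y_t)\ge\nu\,\delta_t(V)$.

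Write $A=A_{t+1}$ and $B=B_{t+1}$. By (1), for each $\mu>0$, all of $\mathcal R_{\rm lin}$ satisfies
$$\nu d_t+\mu d_{t+1}-S_{t+1}\le\max_{\Gamma\succeq0}\Big\{\mu\log\frac{|I+\Gamma A|}{|I+\Gamma B|}-\log|I+\Gamma A|\Big\}.\tag{8}$$
As $\mu\to\infty$, the first logarithm at a maximizer tends to its supremum $\log|B^{-1}A|$. A singular $\Gamma$ sees only a projection of $Y$ of rank below $m$. By eigenvalue interlacing, it falls short of the supremum by at least $\log\lambda_{\min}(B^{-1}A)>0$. We can therefore fix $\mu$ with a maximizer $\Gamma\succ0$.

We now violate (8) with a periodic feature. Choose $v$ with $v^{\mathsf H}A_{t+1}v>v^{\mathsf H}B_tv$. Let $V=Y+\Gamma^{-1/2}N$, and let $\Theta$ be an independent uniform phase. Generate $\Xi\in\{\pm1\}$ from $(V,\Theta)$ with
$$\mathbb E[\Xi|V,\Theta]=\cos\big(2b\operatorname{Re}(v^{\mathsf H}V)+\Theta\big).$$
Let $U_l$ be constant for $l<t$, let $U_t=(\Theta,\Xi)$, and let $U_l=(V,\Theta,\Xi)$ for $l>t$.

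Let $Z$ be $Y_t$, $Y_{t+1}$ or $(X,Y_t)$, and let $C=\operatorname{cov}(Y|Z)$. Then $\mathbb E[\Xi|Z,\Theta]$ is a cosine with uniform phase and amplitude
$$\epsilon_C=\exp\big(-b^2v^{\mathsf H}(C+\Gamma^{-1})v\big).$$
A random sign with mean $x$ has entropy between $\log2-x^2$ and $\log2-x^2/2$. Hence $\log 2-H(\Xi|Z,\Theta)\in[\epsilon_C^2/4,\epsilon_C^2/2]$, and
$$\delta_t(U)\ge\tfrac14\epsilon_{B_t}^2-\tfrac12\epsilon_{A_t}^2,\qquad I(U_t;Y_{t+1}|Y_t)\le\tfrac12\epsilon_{A_{t+1}}^2 .$$
As $b\to\infty$, we have $\epsilon_{A_t}\le\epsilon_{A_{t+1}}=o(\epsilon_{B_t})$. So $\nu\delta_t(U)-I(U_t;Y_{t+1}|Y_t)>0$ for large $b$. By (1), the tuple of $U$ violates (8) by exactly this amount. ∎

## Appendix C: Proof of Theorem 2

Given $U$, take $V$ from (7). Scale each $\Gamma_t$ down until its relevance at stage $t$ equals $\delta_t$. Realize the scaled matrices by features $\tilde V_t$ with independent noises. Then
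$$I(Y;\tilde V_t|Y_t)\le\delta_t+e_t(U)\le C_t(U).$$
The stacked features $(\tilde V_1,\dots,\tilde V_t)$ form a linear chain with relevance at least $\delta_t$. Since the $\tilde V_l$ are independent given $Y$, its cumulative complexity is at most $\sum_{l\le t}I(Y;\tilde V_l|Y_l)\le T\,C_t(U)$. This proves the first statement.

Next we prove (3). Let $g_1,\dots,g_m$ be the eigenvalues of $\Gamma_t$, and let $q(u)=\sum_i\log(1+g_ie^u)$. In the isotropic model, $\delta_t(V)=q(\log\alpha_t)-q(0)$. Since $q$ is convex,
$$I(V_t;Y_{t+1}|Y_t)=q(\log\alpha_t)-q(\log\alpha_{t+1})\ge\Big(1-\frac{\log\alpha_{t+1}}{\log\alpha_t}\Big)\delta_t(V).$$
For $t=T$, Jensen's inequality gives
$$I(Y;V_T|Y_T)=\sum_i r\Big(\log\frac{1+g_i\alpha_T}{1+g_i}\Big)\ge m\,r(\delta_T(V)/m).$$
With (1), this proves (3) for linear chains. The constraint is closed and convex, so it holds on $\mathcal R_{\rm lin}$.

Finally, take $m=1$, $\omega=1$ and $\log\alpha_t=n^{T+1-t}$. In (4), both $d^*$ and $S^*$ equal $n+O(1)$. By Theorem 3, $\mathcal R$ contains the tuple with $d_t=d^*-\gamma$ and $S_t=S^*+\gamma$. Since $r(\delta)\ge\delta$ for $\delta\ge0$, (3) shows that linear features need $S_T\ge T(1-1/n)(d^*-\gamma)$ for these relevances. The ratio tends to $T$ as $n\to\infty$. ∎

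## Appendix D: Converse Part of Theorem 3

Given $U$, take $V$ from (7) and put $\kappa_s=\max\{0,G_{\Gamma_s}(K_s)-p_s\}$. For $1\le s\le t$,
$$I(V_s;Y)-\kappa_s\le e_s(V)+p_s\le C_t(U),\qquad I(V_s;Y_t)-\kappa_s\le p_s-c_{st}(V)\le p_t-\delta_t .$$
The case $s=0$ of (7) gives $p_t-\delta_t\ge0$. Hence $i_t(Y)\le C_t(U)$ and $i_t(Y_t)\le p_t-\delta_t$.

If $\kappa_t>0$, then $i_t(X,Y_t)\ge p_t$, so $i_t(X,Y_t)-i_t(Y_t)\ge\delta_t$. If $\kappa_t=0$, then $i_t(Z)=I(V_t;Z)$, and the difference equals $\delta_t(V)\ge\delta_t$. In both cases (2) holds. ∎

## Appendix E: Proof of Theorem 4

Let $\eta\le\sqrt m$, and suppose that $\delta_1(U),\delta_2(U)\ge d^*-\eta$ and $C_2(U)\le S^*+\eta$. It suffices to bound $\eta$ below by a constant multiple of $\sqrt m$. All constants depend only on $\alpha_1,\alpha_2,\omega$.

Write $J_t=j_tI$, $K_t=j_XI$ and $(P+jI)^{-1}=\alpha(j)I$, so that $j_1<j_2<j_X$. Lemma 6 with one stage, followed by Jensen's inequality over the eigenvalues, gives for $0\le j\le j_X$
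$$F_s(j_XI)-F_s(jI)\le m\log\big(\alpha(j)-(\alpha(j)-1)e^{-e_s(U)/m}\big).\tag{9}$$
We show that $f(j)=F_1(jI)$ must bend sharply at $j_2$, and then that it cannot.

*Lower bound on the bend.* For $s=2$ and $j=j_2$, (9) gives $I(Y;U_2|Y_2)\ge m\,r(\delta_2(U)/m)\ge S^*-O(\eta)$. By (1),
$$f(j_2)-f(j_1)=O(\eta),\qquad\text{and hence}\qquad f(j_X)-f(j_2)\ge d^*-O(\eta).$$
Also $e_1(U)=C_1(U)-\delta_1(U)\le m\log(1+\omega)+2\eta$. So (9) with $s=1$ gives
$$f(j_X)-f(j)\le m\log\frac{1+\omega\alpha(j)}{1+\omega}+O(\eta).$$
For small $h>0$, subtraction yields $f(j_2+h)-f(j_2)\ge c_1mh-O(\eta)$ with $c_1>0$. Since $f$ is nondecreasing, $f(j_2)-f(j_2-h)=O(\eta)$. Therefore
$$f(j_2+h)-2f(j_2)+f(j_2-h)\ge c_1mh-O(\eta).\tag{10}$$

*Upper bound on the bend.* Let $m$ be large, $h\le m^{-1/2}$, $j\in[j_2,j_2+h]$ and $j'=j-h$. By (5),
$$f'(j)-f'(j')\le\operatorname{tr}E_1(j'I)-\operatorname{tr}E_1(jI).$$
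Write the observation as $Y+j^{-1/2}N$. Let $\xi$ be the squared error of the estimator that is optimal at level $j$. At that level, $\mathbb E\xi^2\le16\,\mathbb E\|Y\|^4=O(m^2)$.

Now use the same estimator at level $j'$. Only the law of the noise changes, and
$$\chi^2\big(\mathcal{CN}(0,I/j')\,\|\,\mathcal{CN}(0,I/j)\big)=(1-h^2/j'^2)^{-m}-1=O(mh^2).$$
By the Cauchy–Schwarz inequality, the mean of $\xi$ grows by $O(m^{3/2}h)$. This bounds $f'(j)-f'(j')$. Integrating over $j$, the left side of (10) is at most $c_2m^{3/2}h^2$.

Taking $h=\min\{1,c_1/(2c_2)\}\,m^{-1/2}$ gives $\eta=\Omega(\sqrt m)$. ∎

## Appendix F: Proof of Lemma 5

The pair $(U_s,a_s)$ determines $V_s$. For $s\le t$, it follows that
$$I(U_t;Z)\ge I(U_s;Z)\ge I(V_s;Z)-k_s\log2 .$$
This gives the lower bound.

For the upper bound we may take $Z=O_J\in\mathbb C^m$, with $J=\infty$ allowed. Let $\imath_s(v;z)=\log[p(z|V_s=v)/p(z)]$. Consider the reference law under which every slot, including the true one, is extended by $P_{V_l|V_{l-1}}$.

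Given $Z=z$ and all the fair bits, the tables have density $e^{\imath_t(v;z)}$ with respect to this law, where $v$ is the content of slot $a_t$. The reference law depends only on the disclosed bits, and $a_t$ is uniform given these bits. So the density of $U_t$ given $Z=z$ is the average of $e^{\imath_t(\cdot\,;z)}$ over the slots of table $t$. Its mean over $z$ is one, so the reference law is the law of $U_t$. Therefore
$$I(U_t;Z)=\mathbb E\log\Big(2^{-k_t}\sum_{\text{slots}}e^{\imath_t(v_{\rm slot};Z)}\Big).$$
For one stage, this is the likelihood ratio that underlies contrastive bounds on mutual information [15].

Condition on $Z$, $V_t$ and the bits. A slot whose last true ancestor lies in table $s$ contributes $e^{\imath_s(V_s;Z)}$ in expectation. By induction, the descendants of slot $a_s$ in table $t$ are the slots that agree with $a_t$ in the first $\min_{s\le l\le t}k_l$ bits. Jensen's inequality then gives
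$$I(U_t;Z)\le\mathbb E\log\sum_{s=0}^t\exp\Big(\imath_s(V_s;Z)-\min_{s\le l\le t}\kappa_l\Big).$$
Since $I(V_s;Z)$ is nondecreasing in $s$, we have $I(V_s;Z)-\min_{s\le l\le t}\kappa_l\le i_t(Z)$. Moreover,
$$\imath_s(V_s;Z)=I(V_s;Z)+\chi_0-\chi_s,$$
where $\chi_s$ is the squared norm of the whitened residual $Z-\mathbb E[Z|V_s]$. Each $\chi_s$ has the Gamma$(m,1)$ law. Hence
$$I(U_t;Z)\le i_t(Z)+\log(T+1)+\mathbb E\max_{0\le s\le t}(m-\chi_s).$$
For $\lambda>0$, we have $\mathbb Ee^{\lambda(m-\chi_s)}=e^{\lambda m}(1+\lambda)^{-m}\le e^{m\lambda^2/2}$. The last expectation is thus at most $\lambda^{-1}\log(T+1)+m\lambda/2$. Optimizing over $\lambda$ gives $\sqrt{2m\log(T+1)}$. ∎
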